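# On the Exact Error Probability of Quadratically Constrained AVCs near the Symmetrization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian arbitrarily varying channel (AVC) with transmit power $P$, noise variance $\sigma^2\ge0$, and a jammer of power $\Lambda$ who knows the code and the message but not the codeword. Haddadpour, Jafari Siavoshani, Bakshi and Jaggi showed that for $P>\Lambda$, private randomness at the encoder achieves the same capacity as common randomness. We determine how reliable such codes can be when $\Lambda$ is close to $P$.

Fix a compact interval of positive rates below $\frac12\log(1+\frac{P}{P+\sigma^2})$. For every $\Lambda<P$ close enough to $P$, we find the optimal maximum error probability at these rates up to a factor $1+o(1)$. It does not depend on the rate. We also find the critical window as $\Lambda\to P$. At these rates, the error can vanish if and only if the energy advantage $n(P-\Lambda)$ grows faster than $\sqrt n$ when $\sigma>0$, and if and only if it tends to infinity when $\sigma=0$. The limiting error inside both windows is given in closed form.

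## I. Introduction

Alpine Alice radios weather reports from a mountain pass to Basecamp Bob, over $n$ uses of a channel with Gaussian noise of variance $\sigma^2$. Heckling Harry lives on the same pass, so he knows what each report says. He also owns the same model of radio, and hence her code. Only her private coin tosses, and the codeword they select, are hidden from him. Her battery holds energy $nP$ and his holds $n\Lambda$.

If the batteries are equal, Harry can send a convincing false report, and the capacity is zero. For any fixed $\Lambda<P$ it jumps to
$$C(\Lambda)=\tfrac12\log\Big(1+\frac{P}{\Lambda+\sigma^2}\Big),$$
as though Harry were thermal noise [1]. How much more energy does Alice really need? And how harmless is a jammer who is only slightly weaker?

Such a jammer can still choose a false codeword and add a random perturbation that brings it within his budget. Bob must then decide which of two codewords the perturbation was meant to shorten, and sometimes it suits both. We show that near the threshold this attack is asymptotically optimal, including the constant factor.

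For example, take $\sigma=0$ and $\Lambda=0.9P$. At every rate between $0.053$ and $0.18$ nats, the best possible error probability is
$$(1+o(1))\,\frac{0.9^{(n-1)/2}}{\sqrt{0.8\pi n}}.\tag{1}$$
Within this range Alice gains nothing by slowing down, however many coins she tosses.

### A. Relationship with prior work

Hughes and Narayan [3] found the capacity with common randomness. Csiszár and Narayan [2] found it for deterministic codes under average error, and Haddadpour et al. [1] for stochastic codes under maximum error. Three further lines of work are relevant.

- *Shared keys.* Thomas and Hughes [4] gave exponential error bounds with common randomness. Sarwate and Gastpar [5] showed that $O(\log n)$ shared bits achieve capacity. There is no threshold at $P=\Lambda$ in these models.
- *Finite blocklength.* The closest precursor is the bound of Kosut and Kliewer [6, Thm. 1] for finite state sets and average error. It contains a worst-case pairwise error probability, multiplied by a logarithm of the number of states. Our achievability result has such a term with the sharp constant, and we match it by a converse.
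- *Better informed jammers.* Zhang et al. [7] study capacity when the jammer sees a noisy copy of the codeword.

| Work | Randomness | Error | Result |
|---|---|---|---|
| [3] | common | maximum | capacity |
| [2] | none | average | capacity |
| [1] | private | maximum | capacity |
| [6] (finite alphabets) | none | average | dispersion bounds |
| Here ($\Lambda$ near $P$) | private | maximum | error up to $1+o(1)$ on an interval of rates; critical window |

*Table I. Comparison with earlier results.*

Several ingredients are borrowed. The codebook with one row per message and the net of jamming vectors come from [1]. The sequential concentration argument is that of [2], truncated as in [6]. Expurgation by angle is classical [8]. The converse starts from the symmetrization of Blackwell, Breiman and Thomasian [9] and from Le Cam's two-point bound. It then uses the kind of square-of-an-average inequality that underlies Stolarsky's identity [10].

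## II. Notation and Problem Statement

### A. Notation

Logarithms are natural, $Q$ is the standard Gaussian tail, and $a_n\sim b_n$ means $a_n/b_n\to1$. We assume $n\ge5$. We write $\hat x=x/\|x\|$, with $\hat 0$ an arbitrary unit vector.

Let $r=\sqrt{nP}$, let $\mathcal S$ be the sphere of radius $r$ in $\mathbb R^n$, and let $\mu$ be its uniform probability measure. Throughout, $X$ has law $\mu$, $V$ has law $N(0,\sigma^2I_n)$, and $\xi,\xi'$ are uniform unit vectors, all independent. A *cap* is the intersection of a sphere with a closed half-space. Put
$$\Omega(h)=\mathbb P[\xi_1\ge h],\qquad \omega_n(\ell)=\Omega(\sqrt{1-\ell}).$$
Facts 1–3, used below, are in the appendix.

### B. Problem Statement

The parameters $P>0$ and $\sigma\ge0$ are fixed. At blocklength $n$ the jammer has power $\Lambda_n\in(P/2,P)$. We treat two regimes together:

- *Fixed advantage:* $\Lambda_n=\Lambda$ for all $n$.
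- *Vanishing advantage:* $\Lambda_n\to P$, in which case we set $\Lambda=P$.

Write $\lambda_n=\Lambda_n/P$, $\lambda=\Lambda/P$ and $\mathcal B=\{s:\|s\|^2\le n\Lambda_n\}$.

A code assigns to each message $i\in\{1,\dots,M\}$ a random vector $\Psi(i)$ with $\|\Psi(i)\|\le r$. Its distribution is otherwise unrestricted. The decoder is a deterministic map $\phi:\mathbb R^n\to\{0,\dots,M\}$.

**Definition 1.** Let $e(s,i)=\mathbb P[\phi(\Psi(i)+s+V)\ne i]$. The optimal error probability is
$$e^*(n,M)=\inf_{\Psi,\phi}\ \sup_{s\in\mathcal B}\ \max_i\ e(s,i).$$

## III. Main Results

For $x'\in\mathcal S$, let
$$q(s,x')=\mathbb P\big[\langle X+s+V,\,X-x'\rangle\le0\big].$$
This is the probability that the output is at least as close to $x'$ as to the input $X$. Define the *error floor*
$$F_n=\begin{cases}\sup_{s\in\mathcal B}q(s,x')&\text{if }\sigma>0,\\[2pt] \tfrac12\,\omega_n(\lambda_n)&\text{if }\sigma=0.\end{cases}$$
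It does not depend on $x'$.

Two exponents describe the range of rates. Let $J(z)=z_+^2/(2\sigma^2)$. When $\sigma=0$, this means $0$ for $z\le0$ and $\infty$ otherwise. The *spoofing exponent* is
$$E_{\rm s}=\min_{0<c\le t<1}G(c,t),\qquad G(c,t)=-\log\big(2c\sqrt{1-t^2}\big)+J\big(\sqrt P\,c-\sqrt\Lambda\,t\big).$$
With $Y=X+s+V$, the usual *random coding exponent*, which is achievable with common randomness, is
$$E_{\rm r}(R)=\liminf_{n\to\infty}-\frac1n\log\sup_{\|s\|^2\le n\Lambda}\mathbb E\min\big\{1,e^{nR}\,\Omega(\langle\hat X,\hat Y\rangle)\big\}.$$
Let $R_1$ be the supremum of all $R\ge0$ with
$$E_{\rm r}(R)>E_{\rm s}\quad\text{and}\quad R<-\tfrac12\log\big(4\lambda(1-\lambda)\big),\tag{2}$$
or zero if there is no such $R$.

**Theorem 1.** *In either regime the following hold.*

*(a) Every code with $M$ messages satisfies*
$$\sup_{s\in\mathcal B}\frac1M\sum_i e(s,i)\ \ge\ (1-o(1))F_n-\frac1{2M}.$$
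*The $o(1)$ term does not depend on the code or on $M$, and it is zero if $\sigma=0$.*

*(b) If $0\le R<R_1-E_{\rm s}$ and $M\le e^{nR}$, then $e^*(n,M)\le(1+o(1))F_n$.*

The next lemma, proved in the appendix, evaluates these quantities. For $\sigma>0$ put
$$\rho_n=\sqrt{nP}-\sqrt{n\Lambda_n},\qquad B_n=\mathbb E\,Q\Big(\frac{\rho_n\|\xi-\xi'\|}{2\sigma}\Big).$$
This is the error probability of two random codewords of norm $\rho_n$ on the channel without a jammer.

**Lemma 1.**

*(a) $F_n=e^{-nE_{\rm s}+o(n)}$.*

*(b) If $\sigma^2>\sqrt\Lambda(\sqrt P-\sqrt\Lambda)$, then $F_n\sim B_n$.*

*(c) $0\le E_{\rm s}\le\frac12\log\frac1\lambda$. The upper bound is an equality if $\sigma=0$, and is strict if $\sigma>0$ and $\lambda<1$.*

*(d) If $R<C(P)$, then $R<R_1-E_{\rm s}$ for $\Lambda=P$ and for all $\Lambda$ close enough to $P$.*

**Corollary 1 (Error floor).** *Fix $\Lambda\in(P/2,P)$. For every $R$ with $E_{\rm s}<R<R_1-E_{\rm s}$, we have $e^*(n,\lfloor e^{nR}\rfloor)\sim F_n$. In particular, at these rates*
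$$e^*\sim\frac{\lambda^{(n-1)/2}}{\sqrt{8\pi n(1-\lambda)}}\quad\text{if }\sigma=0,\qquad e^*\sim B_n\quad\text{if }\sigma^2>\sqrt\Lambda(\sqrt P-\sqrt\Lambda).$$
*This range contains any given compact subinterval of $(0,C(P))$ once $\Lambda$ is close enough to $P$.*

**Corollary 2 (Critical window).** *Let $\Lambda_n\to P$ with $\Delta_n=n(P-\Lambda_n)>0$, and let $3\le M_n\le e^{nR}$ with $R<C(P)$.*

*(a) If $\sigma>0$, then $e^*(n,M_n)\to0$ if and only if $\Delta_n/\sqrt n\to\infty$. If $M_n\to\infty$ and $\Delta_n/\sqrt n\to\tau$, then*
$$e^*(n,M_n)\to Q\Big(\frac{\tau}{\sqrt{8P\sigma^2}}\Big).$$

*(b) If $\sigma=0$, then $e^*(n,M_n)\to0$ if and only if $\Delta_n\to\infty$. If $M_n\to\infty$ and $\Delta_n\to\tau$, then*
$$e^*(n,M_n)\to\tfrac12\,Q\big(\sqrt{\tau/P}\big).$$

With equal energies, symmetrization forces a maximum error of at least $1/2$. By (b), in the noiseless case any positive advantage, even $\Delta_n=e^{-n}$, brings the limiting error down to at most $1/4$.

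**Remark 1.** The codes of [1] use $e^{n\delta_0}$ codewords per message to obtain error $O(e^{-n\delta_1})$. For $\Lambda>P/2$ and rates above $E_{\rm s}$, Theorem 1 forces $\delta_1\le E_{\rm s}$, whatever $\delta_0$ is. As $\Lambda\to P$ this exponent vanishes, while $E_{\rm r}(R)$ stays bounded away from zero for $R<C(P)$.

**Remark 2.** Minimum distance decoding attains the floor when $\sigma>0$. When $\sigma=0$, it loses at least a factor of two on average over the ensemble of [1]. Indeed, if $\|s\|^2=n\Lambda_n$ and $\|s-x'\|^2=n(P-\Lambda_n)$, then $q(s,x')=2F_n$ by Fact 1.

**Remark 3.** For a fixed advantage, we do not determine $e^*$ outside the range in Corollary 1. That range may be empty when $\Lambda$ is far from $P$.

## IV. Proof of Main Results

### A. Achievability proof of Theorem 1

A union bound over competing codewords would lose the constant. We arrange instead that, for each jamming vector, a single competitor accounts for all but $o(F_n)$ of the error.

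Choose $\delta>0$ such that $R'=R+E_{\rm s}+2\delta<R_1$. Since $E_{\rm r}$ is nonincreasing, $R'$ satisfies (2). Hence there is an angle $\alpha$ with
$$\arccos\sqrt\lambda<\alpha<\pi/4,\qquad R'<-\log\sin2\alpha.$$
Let $K=\lceil e^{n(E_{\rm s}+\delta)}\rceil$ and $N=MK$, so that $N\le e^{nR'}$ for large $n$. By Lemma 1(a), $KF_n$ grows exponentially.

The codebook is built in three steps.

1. Draw $X_1,\dots,X_N$ independently from $\mu$, and split them into $M$ rows of $K$ words.
2. Delete each word that lies within angle $2\alpha$ of an earlier word. The rest are *survivors*.
3. For each pair of words, toss a fair coin to decide which one *beats* the other. The outcomes become part of the public code.

To send $i$, Alice transmits a uniformly chosen survivor of row $i$.

Given $s$, call $x'\in\mathcal S$ *near* if $\langle s,\hat x'\rangle>\|s\|\cos\alpha$, and *far* otherwise. At most one survivor is near. Given also the noise $v$, say that $x'$ *threatens* $x$ if
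$$\langle x+s+v,\,x-x'\rangle\le\sqrt n.$$
Let $p(x,v)$ be the $\mu$-measure of the points that threaten $x$.

**Lemma 2.** *There is $\gamma>0$ such that, with $b=e^{-n(E_{\rm s}+\gamma)}$, the following hold for large $n$ and all $s\in\mathcal B$.*

*(a) $\mathbb P[x'\text{ threatens }X]\le b$ for every far $x'$.*

*(b) $\mathbb E\min\{1,Np(X,V)\}\le b$.*

The proof is in the appendix. Fix a $\frac1{4\sqrt P}$-net $\mathcal N\subset\mathcal B$ of size $e^{O(n\log n)}$.

**Lemma 3 (Codebook properties).** *With probability tending to one, every row has all of the following properties, with uniform $o(\cdot)$ terms.*

*(i) It has $(1-o(1))K$ survivors.*

*(ii) Every cap $H\subset\mathcal S$ contains at most $(1+\frac1n)K\mu(H)+2n^5$ of its words. Any one word of the codebook beats at most $\frac12(1+\frac1n)K\mu(H)+2n^5$ of those words.*

*(iii) For every $s\in\mathcal N$,*
$$\sum_{a\in\text{row}}\mathbb P_V\big[\text{some far }X_{a'},\ a'\ne a,\text{ threatens }X_a\big]=o(KF_n).$$

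*Proof.* (i) Given the earlier words, a word is deleted with probability at most $N\Omega(\cos2\alpha)$, which is $o(1)$ by Fact 1. Apply Fact 2 with $\eta=1$ and $L=n^2$, and take a union bound over rows.

(ii) Discretize the centres and heights of caps to precision $e^{-n^2}$. This gives $e^{O(n^3)}$ caps such that every cap lies in one of them whose measure is larger by at most $O(\sqrt n\,e^{-n^2})=o(1/K)$.

For a fixed cap $H'$ of this family, the first count is a sum of independent indicators of mean $\mu(H')$. For a fixed index $a'$, the second is a sum of independent indicators of mean at most $\mu(H')/2$. Apply Fact 2 with $\eta=1/n$ and $L=n^4$. Then take a union bound over caps, rows and $a'$.

(iii) Fix $s$, and define
$$h(x')=\mathbf 1\{x'\text{ far}\}\ \mathbb P\big[x'\text{ threatens }X,\ Np(X,V)\le1\big].$$
Lemma 2 gives $h\le b$, $N\int h\,d\mu\le b$ and $\mathbb P[Np(X,V)>1]\le b$. By Fact 2, except with probability $e^{-n^2}$,
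$$\sum_{a=1}^Nh(X_a)\le(n^2+2)b.\tag{3}$$
Now put
$$Z_a=\mathbb P_V\big[\text{some far }X_{a'},\ a'<a,\text{ threatens }X_a\big]\cdot\mathbf 1\Big\{\sum_{a'<a}h(X_{a'})\le(n^2+2)b\Big\}.$$
Splitting according to whether $Np(X_a,V)>1$ gives
$$\mathbb E[Z_a\mid X_1,\dots,X_{a-1}]\le(n^2+3)b.$$
By Fact 2, except with probability $e^{-n^2}$, the sum of $Z_a$ over a row is at most $2K(n^2+3)b+n^2=o(KF_n)$. When (3) holds, all the indicators equal one.

Reversing the order handles $a'>a$. A union bound over rows and over $\mathcal N$ finishes the proof. ∎

Fix a codebook with these properties, a message $i$, and $s\in\mathcal B$. Take the words near, far and threaten with respect to a closest net point $\bar s$. Let $x$ be the transmitted word and $y$ the output.

For any $x''\in\mathcal S$ we have $|\langle s-\bar s,x-x''\rangle|\le\sqrt n/2$. So by (i) and (iii), outside an event of probability $o(F_n)$,
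$$\|y-x''\|^2>\|y-x\|^2+\sqrt n\quad\text{for every far survivor }x''\ne x.\tag{4}$$
Let $x'$ be the near survivor. If there is none, or if $x'=x$, then both decoders below are correct under (4).

*Case $\sigma>0$.* Bob outputs the row of the closest survivor. Under (4), an error requires $\langle y,x-x'\rangle\le0$. Since $\langle x+x',x-x'\rangle=0$, this reads
$$\langle s-x'+V,\,x-x'\rangle\le0.$$
For fixed $V$, it places $x$ in a cap $H_V$, and $\mathbb E\,\mu(H_V)=q(s,x')\le F_n$. Apply (ii) to $H_V$, average over $V$, and use (i). This gives $e(s,i)\le(1+o(1))F_n$.

*Case $\sigma=0$.* Let $d(y)$ be the distance from $y$ to the closest survivor. Bob lists the survivors $x''$ with
$$\|y-x''\|^2\le\min\{n\Lambda_n,\ d(y)^2+\sqrt n\}.$$
He outputs the row of the listed word that beats every other listed word, or $0$ if there is none.

Under (4), both the closest survivor and the list lie in $\{x,x'\}$. Also $\|y-x\|^2\le n\Lambda_n$. So an error requires one of two events.

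- The word $x$ is not listed. Then $\|x+s-x'\|^2\le n\Lambda_n-\sqrt n$. By Fact 1, $x$ lies in a cap of measure at most
$$\Big(1-\frac1{\Lambda_n\sqrt n}\Big)^{(n-1)/2}\omega_n(\lambda_n)=o(F_n).$$
- The word $x'$ is listed and beats $x$. Then $\|x+s-x'\|^2\le n\Lambda_n$, so $x$ lies in a cap of measure at most $\omega_n(\lambda_n)=2F_n$.

Apply the first bound in (ii) to the first event and the second bound to the second. Again $e(s,i)\le(1+o(1))F_n$. All estimates are uniform in $s$ and $i$, so Theorem 1(b) follows. ∎

### B. Converse proof of Theorem 1

A *perturbation rule* assigns to each unit vector $z$ a random vector $U_z$, independent of $V$, such that
$$U_z\in\mathcal B\quad\text{and}\quad rz+U_z\in\mathcal B.\tag{5}$$
We require $U_z+V$ to have a density $f(w|z)$ with respect to a rotation invariant measure $\nu$, with $f(Ow|Oz)=f(w|z)$ for all orthogonal $O$. The *overlap* of the rule is
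$$\kappa(z,z')=\int\min\{f(w|z),f(w|z')\}\,d\nu(w)\le1.$$

**Lemma 4 (Perturbed spoofing).** *For every perturbation rule and every code,*
$$\sup_{s\in\mathcal B}\frac1M\sum_ie(s,i)\ \ge\ \tfrac12\,\mathbb E\,\kappa(\xi,\xi')-\frac1{2M}.$$

*Proof.* Let $I$ be a uniform message and $A=\Psi(I)$. Harry draws an independent copy $(I',A')$ and transmits $A'+U_{\hat A'}$. This lies on the segment between the two points in (5), so it belongs to $\mathcal B$. The resulting error probability is
$$\mathbb E\int\mathbf 1\{\phi(A+A'+w)\ne I\}\,f(w|\hat A')\,d\nu(w).$$
Exchange $(I,A)$ with $(I',A')$ and average the two expressions. If $I\ne I'$, the decoder's output differs from at least one of them. Hence
$$\sup_{s\in\mathcal B}\frac1M\sum_ie(s,i)\ \ge\ \tfrac12\,\mathbb E\big[\mathbf 1\{I\ne I'\}\,\kappa(\hat A,\hat A')\big]\ \ge\ \tfrac12\,\mathbb E\,\kappa(\hat A,\hat A')-\frac1{2M}.\tag{6}$$

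Since $\min\{a,a'\}=\int_0^\infty\mathbf 1\{a>t\}\mathbf 1\{a'>t\}\,dt$, and $A,A'$ are independent with the same law,
$$\mathbb E\,\kappa(\hat A,\hat A')=\int\!\!\int_0^\infty\mathbb P\big[f(w|\hat A)>t\big]^2\,dt\,d\nu(w).$$
This is unchanged if $\hat A$ is replaced by $O\hat A$. Average over a Haar distributed $O$, and use Jensen's inequality to move the average inside the square. We get
$$\mathbb E\,\kappa(\hat A,\hat A')\ \ge\ \int\!\!\int_0^\infty\mathbb P\big[f(w|\xi)>t\big]^2\,dt\,d\nu(w)=\mathbb E\,\kappa(\xi,\xi').\qquad∎$$

It remains to choose the rule. Put $u_0=\sqrt{n(P-\Lambda_n)}$. Since $\Lambda_n>P/2$, every vector of norm at most $u_0$ lies in $\mathcal B$.

*Case $\sigma=0$.* Let $\nu$ be the uniform probability measure on the sphere of radius $u_0$. Let $U_z$ be uniform on its cap
$$H_z=\{u:-\langle\hat u,z\rangle\ge\sqrt{1-\lambda_n}\}.$$
Fact 1 gives (5). Here $\kappa(z,z')=\nu(H_z\cap H_{z'})/\omega_n(\lambda_n)$. By Fubini's theorem, $\mathbb E\,\kappa(\xi,\xi')=\omega_n(\lambda_n)=2F_n$, as required.

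*Case $\sigma>0$.* Fix $s\in\mathcal B$ and put $u=s-x'$. Let $\theta_0$ be the angle between $u$ and $-x'$. By Fact 1, $\cos\theta_0\ge\sqrt{1-\lambda_n}>0$.

We first show that, in maximizing $q$, we may assume $\|u\|\le u_0$. By Fact 3, $q(s,x')=\mathbb E\,Q(\langle u,D\rangle/\sigma)$, where $D$ has a density $\psi(d)$ that is nondecreasing in $-\langle d,\hat x'\rangle$. If $\langle u,d\rangle>0$, the reflection $d^*$ of $d$ in $u^\perp$ satisfies $\psi(d^*)\le\psi(d)$, because $\cos\theta_0>0$. Pairing $d$ with $d^*$ gives
$$q(s,x')=\tfrac12-\mathbb E\Big[\mathbf 1\{\langle u,\xi\rangle>0\}\Big(\tfrac12-Q\big(\langle u,\xi\rangle/\sigma\big)\Big)\big(\psi(\xi)-\psi(\xi^*)\big)\Big].$$
So shortening $u$ does not decrease $q$. If $\|u\|>u_0$, replace $u$ by $u_0\hat u$. By Fact 1, $x'+u$ stays in $\mathcal B$.

Now let $U_z$ be uniform among the vectors of norm $\|u\|$ at angle $\theta_0$ from $-z$, and let $\nu$ be Lebesgue measure. Condition (5) holds.

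Let $\theta$ be the angle between $w$ and $-z$, and let $\beta=\|u\|\|w\|/\sigma^2$. Up to a factor depending only on $\|w\|$, the density $f(w|z)$ equals
$$e^{\beta\cos\theta_0\cos\theta}\,g(\beta\sin\theta_0\sin\theta),\qquad g(t)=\mathbb E\,e^{tT},$$
where $T$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. On $[0,\infty)$ we have $0\le g'/g\le1$. Therefore
$$\frac{\partial}{\partial\theta}\log f\le\beta\big(-\cos\theta_0\sin\theta+\sin\theta_0(\cos\theta)_+\big)\le0\qquad\text{for }\theta_0\le\theta\le\pi.$$

Let $\theta,\theta'$ be the angles of $w$ with $-\xi,-\xi'$. Symmetry and this monotonicity give
$$\tfrac12\,\mathbb E\,\kappa(\xi,\xi')\ \ge\ \mathbb E\int\mathbf 1\{\theta_0\le\theta\le\theta'\}\,f(w|\xi')\,dw\ \ge\ \mathbb P[\theta\le\theta']-\mathbb P[\theta<\theta_0].$$
In the last two probabilities $w=U_{\xi'}+V$, which is independent of $\xi$. The event $\theta\le\theta'$ is $\langle w,\xi-\xi'\rangle\le0$, and it has probability $q(s,x')$. Thus
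$$\tfrac12\,\mathbb E\,\kappa(\xi,\xi')\ \ge\ q(s,x')-\Omega(\cos\theta_0).$$

We always have $\Omega(\cos\theta_0)\le\omega_n(\lambda_n)$. The choice $s=\sqrt{\lambda_n}\,x'$ has $\|u\|=\rho_n\le u_0$, $\theta_0=0$ and $q=B_n$. So Lemma 4 gives, at every blocklength,
$$\sup_{s\in\mathcal B}\frac1M\sum_ie(s,i)\ \ge\ \max\{B_n,\ F_n-\omega_n(\lambda_n)\}-\frac1{2M}.$$
If $\Lambda<P$, then $\omega_n(\lambda)=o(F_n)$ by Fact 1 and Lemma 1(a),(c). If $\Lambda=P$, then $B_n\sim F_n$ by Lemma 1(b). This proves Theorem 1(a). ∎

**Remark 4.** The decoders of Section IV-A identify the transmitted word itself. Take a single row of $e^{n(R+\delta)}$ words and make each survivor a message. Together with Theorem 1(a), this shows that for $E_{\rm s}<R<R_1$ the least *average* error of *deterministic* codes with at least $e^{nR}$ messages is also $(1+o(1))F_n$. This is the model of [2].

### C. Proof of the corollaries

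For Corollary 1, the condition $R>E_{\rm s}$ gives $1/M=o(F_n)$. Now apply Theorem 1, Lemma 1 and Fact 1.

To check (1), let $\sigma=0$ and $\lambda=0.9$. If $x'$ is also drawn from $\mu$, the direction $D$ of Fact 3 is uniform and independent of $c$. Hence $\mathbb E\,\Omega(\langle\hat X,\hat Y\rangle)\le\mathbb E\,\Omega(c/\sqrt\lambda)$. Facts 1 and 3 then give
$$E_{\rm r}(R)\ \ge\ -\tfrac12\log\max_{0\le t\le\lambda}4t(1-t)(1-t/\lambda)-R\ >\ 0.288-R.$$
Also $E_{\rm s}<0.053$, and the second bound in (2) exceeds $0.5$. So $R_1-E_{\rm s}>0.18$.

For Corollary 2, Theorem 1(b) applies by Lemma 1(d). If $\sigma>0$, then $F_n\sim B_n$, $\rho_n\sim\Delta_n/(2\sqrt{nP})$, and $\|\xi-\xi'\|\to\sqrt2$ in probability. If $\sigma=0$, then $F_n=\frac12\mathbb P[\sqrt n\,\xi_1\ge\sqrt{\Delta_n/P}]$, and $\sqrt n\,\xi_1$ is asymptotically standard normal. Theorem 1 now gives both limits and both sufficiency claims.

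For necessity, keep only three messages. Among three unit vectors, some two are at angle at most $120^\circ$. The first inequality in (6) therefore gives $e^*\ge\frac19\inf\kappa(z,z')$, with the infimum over such pairs.

If $\sigma>0$, the rule $U_z=-\rho_nz$ has $\kappa\ge2Q(\rho_n/\sigma)$. This is bounded away from zero along any subsequence on which $\Delta_n/\sqrt n$ is bounded.

If $\sigma=0$, take a subsequence on which $\Delta_n$ is bounded, and put $h=\sqrt{\Delta_n/(nP)}$. Project $-\hat u$ onto a plane containing $z$ and $z'$. If the projection has length at least $4h$ and is within $15^\circ$ of their bisector, then $u\in H_z\cap H_{z'}$, since $4\cos75^\circ>1$. So for large $n$,
$$\kappa\ge\tfrac1{12}(1-16h^2)^{(n-2)/2},$$
which is bounded away from zero. ∎

## Appendix

**Fact 1 (Caps).** The coordinate $\xi_1$ has density $k_n(1-t^2)^{(n-3)/2}$, where $k_n\sim\sqrt{n/2\pi}$. Hence $\Omega$ is $k_n$-Lipschitz, and $\Omega(h)^{1/n}\to\sqrt{1-h_+^2}$ uniformly for $h\le1$. Also
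$$\omega_n(\ell)=k_n\int_0^{\sqrt\ell}\frac{t^{n-2}}{\sqrt{1-t^2}}\,dt.$$
Rescaling $t$ gives $\omega_n(\ell')\le(\ell'/\ell)^{(n-1)/2}\omega_n(\ell)$ for $\ell'\le\ell\le1$. For fixed $\ell\in(0,1)$, we have $\omega_n(\ell)\sim\ell^{(n-1)/2}/\sqrt{2\pi n(1-\ell)}$, as in [8].

For $x\in\mathcal S$, $u\ne0$ and $\ell<1$,
$$\|x+u\|^2\le\ell r^2\iff-\langle\hat x,\hat u\rangle\ge\frac{(1-\ell)r^2+\|u\|^2}{2r\|u\|}.$$
The right side is at least $\sqrt{1-\ell}$, with equality when $\|u\|^2=(1-\ell)r^2$. So any ball of radius $r\sqrt\ell$ meets $\mathcal S$ in a cap of measure at most $\omega_n(\ell)$.

**Fact 2 (a variant of [2, Lemma A1]).** Let $Z_k\in[0,b]$ be adapted, with conditional means bounded by constants that sum to $m$. For $0<\eta\le1$ and $L>0$,
$$\mathbb P\Big[\sum_kZ_k>(1+\eta)m+bL/\eta\Big]\le e^{-L}.$$
Indeed, $e^{\eta Z_k/b}\le1+\eta(1+\eta)Z_k/b$. Hence $\mathbb E\,e^{\eta\sum Z_k/b}\le e^{\eta(1+\eta)m/b}$, and Markov's inequality applies.

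**Fact 3 (Chords).** Fix $x'\in\mathcal S$. Let $D$ be the direction of $X-x'$, and let $c=-\langle D,\hat x'\rangle=\|X-x'\|/(2r)$. Then
$$\langle X+s+V,X-x'\rangle=2rc\,\langle s-x'+V,D\rangle=2rc\,\big(rc+\langle s+V,D\rangle\big).\tag{7}$$
The angle $\vartheta$ between $X$ and $x'$ has density $k_n\sin^{n-2}\vartheta$, and $c=\sin(\vartheta/2)$. So $c$ has density $k_n2^{n-1}c^{n-2}(1-c^2)^{(n-3)/2}$ on $[0,1]$. By symmetry about $x'$, the density of $D$ with respect to the uniform probability measure is
$$\psi(d)=2^{n-1}\big(-\langle d,\hat x'\rangle\big)_+^{n-2}.$$

*Proof of Lemma 1(c).* We have $2c\sqrt{1-t^2}\le c/t\le1$, so $G\ge0$. At $t=1/\sqrt2$ and $c=\sqrt{\lambda/2}$, $G$ equals $\frac12\log\frac1\lambda$.

If $\sigma=0$, finiteness of $G$ requires $c/t\le\sqrt\lambda$, so this point is optimal. If $\sigma>0$ and $\lambda<1$, a small increase of $c$ lowers the first term of $G$ linearly and raises the second only quadratically. ∎

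*Proof of Lemmas 1(a) and 2(a).* Take any sequence $s_n\in\mathcal B$. Choose coordinates in which $-\hat x'$ is the first basis vector and $\zeta_n=s_n/\sqrt n$ lies in the span of the first two. Pass to a subsequence with $\zeta_n\to\zeta\in\mathbb R^2$, so that $\|\zeta\|^2\le\Lambda$.

By Fact 3, the first two coordinates $d=(d_1,d_2)$ of $D$ have density
$$\frac{n-2}{2\pi}\,2^{n-1}d_1^{\,n-2}(1-\|d\|^2)^{(n-4)/2}$$
on the half-disc $d_1>0$, $\|d\|<1$. The variable $z=\langle V,D\rangle/\sqrt n$ is independent of $d$ and has law $N(0,\sigma^2/n)$. So $(d,z)$ obeys a large deviation principle with the good rate function
$$-\log\big(2d_1\sqrt{1-\|d\|^2}\big)+J(|z|),$$
taken to be infinite off the half-disc.

By (7), $x'$ threatens $X$ exactly when $d_1(\sqrt Pd_1+\langle\zeta_n,d\rangle+z)\le1/(2r)$. For any $\varepsilon>0$, this event eventually lies in the closed set $\{d_1(\sqrt Pd_1+\langle\zeta,d\rangle+z)\le\varepsilon\}$. Letting $\varepsilon\to0$, we find that its probability has exponent at least
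$$\mathcal I(\zeta)=\min_d\Big\{-\log\big(2d_1\sqrt{1-\|d\|^2}\big)+J\big(\sqrt Pd_1+\langle\zeta,d\rangle\big)\Big\}.$$
The expression in braces is at least $G(d_1,\|d\|)$. Hence $\mathcal I(\zeta)\ge E_{\rm s}$.

Suppose that equality holds, with minimizer $d$. Then $(c,t)=(d_1,\|d\|)$ minimizes $G$. We must have $\sqrt Pc\ge\sqrt\Lambda t$, since otherwise $c<t$ and increasing $c$ would lower $G$. Equality of the two $J$ terms now forces $\zeta=-\sqrt\Lambda\,d/t$. Therefore
$$\langle\zeta,\hat x'\rangle=\|\zeta\|\,c/t\ge\|\zeta\|\sqrt\lambda>\|\zeta\|\cos\alpha.$$
This is impossible if $x'$ is far for every $s_n$. So along such sequences $\mathcal I(\zeta)>E_{\rm s}$. If Lemma 2(a) failed, some such subsequence would have exponent at most $E_{\rm s}$, a contradiction.

For $\sigma>0$, the bound $\mathcal I(\zeta)\ge E_{\rm s}$ gives $F_n\le e^{-nE_{\rm s}+o(n)}$. Conversely, let $(c,t)$ minimize $G$. Take $d^0=(c,\sqrt{t^2-c^2})$ and $\zeta_n=-\sqrt{\Lambda_n}\,d^0/t$. For large $n$, the event defining $q$ contains a fixed neighbourhood of
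$$\big(d^0,\ -(\sqrt Pc-\sqrt\Lambda t)-\varepsilon\big).$$
Letting $\varepsilon\to0$ gives the matching lower bound. For $\sigma=0$, Lemma 1(a) follows from Fact 1 and Lemma 1(c). ∎

*Proof of Lemma 2(b).* With $Y=X+s+V$,
$$p(X,V)=\Omega\Big(\langle\hat X,\hat Y\rangle-\frac1{\sqrt P\,\|Y\|}\Big).$$
By Fact 1, $\mathbb P[\|Y\|\le n^{1/4}]\le\omega_n(1/(P\sqrt n))$, which decays faster than any exponential. Outside this event, the uniform convergence in Fact 1 gives $p^{1/n}\le\Omega(\langle\hat X,\hat Y\rangle)^{1/n}+o(1)$. So for any fixed $L$,
$$p\le e^{o(n)}\max\big\{\Omega(\langle\hat X,\hat Y\rangle),\,e^{-Ln}\big\}.$$
Take $L>R'+E_{\rm s}$, and use $N\le e^{nR'}$, $\Lambda_n\le\Lambda$ and $E_{\rm r}(R')>E_{\rm s}$. ∎

*Proof of Lemma 1(b).* We have $F_n\ge q(\sqrt{\lambda_n}\,x',x')=B_n$. For the other direction, write $s=s_1\hat x'+s_\perp$ with $s_\perp\perp x'$, and put $a=\|s_\perp\|$. The power constraint gives
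$$r-s_1\ge\rho_n+\frac{a^2}{2\sqrt{n\Lambda_n}}.$$
By Fact 3,
$$q(s,x')=\mathbb E\,Q\Big(\frac{(r-s_1)c+a\sqrt{1-c^2}\,T}{\sigma}\Big),$$
where $T$ is as in Section IV-B and is independent of $c$.

Condition on $c$. Put $z=\rho_nc/\sigma$ and $m=-Q'(z)/Q(z)$. Log-concavity gives $Q(z+h)\le Q(z)e^{-mh}$ for all real $h$. Birnbaum's inequality [11] gives $m\le\frac12(z+\sqrt{z^2+4})\le z+1$. Since $\mathbb E\,e^{tT}\le e^{t^2/(2(n-1))}$, the conditional expectation is at most
$$Q(z)\exp\Big[\frac{ma^2}{2\sigma}\Big(\frac m{\sigma(n-1)}-\frac c{\sqrt{n\Lambda_n}}\Big)\Big].$$
The exponent is nonpositive whenever
$$c\,\Big(\frac{\sigma(n-1)}{\sqrt{n\Lambda_n}}-\frac{\rho_n}\sigma\Big)\ge1.$$
By hypothesis, the factor in parentheses is at least $\gamma'\sqrt n$ for some $\gamma'>0$ and all large $n$. By Fact 3,
$$\mathbb P\big[c<1/(\gamma'\sqrt n)\big]\le2^{n-1}(\gamma'\sqrt n)^{-(n-2)}.$$
This is $o(B_n)$, because $B_n\ge Q(\rho_n/\sigma)\ge e^{-O(n)}$. Hence $q(s,x')\le(1+o(1))B_n$ uniformly in $s$. ∎

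*Proof of Lemma 1(d).* Fix $R''$ with $\max\{R,0\}<R''<C(P)$, and a small $\eta>0$. Uniformly in $\|s\|^2\le nP$, outside an event of exponentially small probability,
$$|\langle X,s+V\rangle|\le\eta n\quad\text{and}\quad\|s+V\|^2\le n(P+\sigma^2+\eta).$$
Then $\langle\hat X,\hat Y\rangle\ge\sqrt{P/(2P+\sigma^2)}-O(\eta)$. By Fact 1, $e^{nR''}\Omega(\langle\hat X,\hat Y\rangle)$ is exponentially small.

Thus $E_{\rm r}(R'')$ has a positive lower bound valid for all $\Lambda\le P$. As $\Lambda\to P$, part (c) gives $E_{\rm s}\to0$, and the second bound in (2) tends to infinity. So for $\Lambda$ equal or close to $P$, we have $R_1\ge R''>R+E_{\rm s}$. ∎
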